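# The Search Cost of 1-Identification: Matching Bounds and an Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-identification, an agent must name an arm whose mean reaches a known threshold, or report that none exists, with error probability at most $\delta$. The sample complexity bound of Li and Cheung (2025) has a $\delta$-independent term with a logarithmic factor, and they gave partial evidence that this factor is needed. We determine where it is needed. Call the pulls spent outside the most-pulled arm the *search cost*. Among algorithms whose $\log(1/\delta)$ term is optimal up to a constant, we find the best $\delta$-independent bound on the search cost, up to constants and for any number of qualified arms. On some instances it is as large as Li and Cheung's entire $\delta$-independent term. For a single unqualified arm, we give a necessary and sufficient integral test for attainable pull counts, which fixes the leading constant and the next two terms. One index rule attains the upper bounds, and its choice of arms does not depend on $\delta$.

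## 1 Introduction

1-identification asks whether one of $K$ arms has mean at least a known threshold $\mu_0$, and for such an arm if there is one. If the best arm exceeds the threshold by $\Delta_{0,1}$, certifying it takes about $2\log(1/\delta)/\Delta_{0,1}^2$ pulls. The other pulls go into finding the arm to certify, and they are often the expensive ones. When new treatments are tested against a standard, each pull of an arm below the threshold is a patient given a worse treatment.

Li and Cheung (2025) showed that their algorithm SEE explores for $O(H_1^{\rm pos}\log(K/\Delta_{0,1}^2))$ pulls in expectation, for every $\delta$. Here $H_1^{\rm pos}$ is a sum of inverse squared gaps, defined in Section 3. Their lower bounds on the total do not contain the logarithm. As evidence for it, their Theorem 5.7 shows that an unqualified arm $a$ is pulled $\Omega(\Delta_{1,a}^{-2}\log\Delta_{0,1}^{-2})$ times once $\Delta_{0,1}$ is below a level that depends on the algorithm. They regard this as partial, because for such small gaps these pulls may be negligible next to $\Delta_{0,1}^{-2}$.

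**Summary of Contributions.** First, we identify a quantity $H^{\rm s}$ that governs the search cost. A new index rule has search cost $O(H^{\rm s})$ for every $\delta$, and it keeps the sample complexity guarantees of SEE. Every algorithm whose $\log(1/\delta)$ term is optimal up to a constant has search cost $\Omega(H^{\rm s})$ for small $\delta$, on every positive Gaussian instance. On some instances $H^{\rm s}=\Theta(H_1^{\rm pos}\log(K/\Delta_{0,1}^2))$, which there is far larger than $\Delta_{0,1}^{-2}$.

Second, put $\ell_a=1+\log(\Delta_{1,a}^2/\Delta_{0,1}^2)$ for an unqualified arm $a$. We show that its expected number of pulls can be kept below
$$\frac{2}{\Delta_{1,a}^2}\Big(\ell_a-\tfrac12\log\ell_a+p\log\log(e\ell_a)+O(1)\Big),$$
uniformly in $\delta$ and the instance, **if and only if $p>1$**. This is a special case of an integral test.

Third, in the fixed-$\delta$ setting of Li and Cheung's Theorem 5.7, the best constant is $2(1-2\delta)$.

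The lower bounds concern where the pulls go. They do not assert that the total sample complexity at a fixed $\delta$ exceeds the known lower bounds by a logarithmic factor.

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_{i,j}=|\mu_i-\mu_j|$ and $\log^+=\max\{\log,0\}$. Logarithms are natural unless a base is shown. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the function $\phi$ of Section 4.

## 2 Model

There are $K\ge2$ arms. Arm $a$ gives i.i.d. rewards with unknown mean $\mu_a\in\mathbb R$ and 1-sub-Gaussian noise. It is *qualified* if $\theta_a:=\mu_a-\mu_0\ge0$. In statements we number the arms so that $\mu_1\ge\dots\ge\mu_K$, but all guarantees are required under every labelling.

**Dynamics.** A strategy, possibly randomized, pulls one arm per round. It stops at a time $\tau$ and outputs $\hat a\in[K]\cup\{\mathsf{None}\}$. Let $N_a(t)$ count the pulls of arm $a$ up to round $t$, and let $N_a=N_a(\tau)$.

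**Definition 2.1.** An instance is *positive* if $\mu_1>\mu_0$, in which case every qualified arm is a correct answer. It is *negative* if $\mu_1<\mu_0$, in which case $\mathsf{None}$ is correct. It is *Gaussian* if all rewards are Gaussian with variance 1. It is *bounded* if $\mu_0,\dots,\mu_K$ lie in an interval of length 1.

**Definition 2.2** (Li and Cheung, 2025). A strategy is *$\delta$-PAC* if, on every positive or negative instance, it stops with a correct answer with probability greater than $1-\delta$. It is *$(\Delta,\delta)$-PAC* if, in addition, for each $\Delta>0$ the mean $\mathbb E\tau$ is bounded over all instances with $\Delta_{0,1}\ge\Delta$.

**Definition 2.3.** An *algorithm* consists of a $\delta$-PAC strategy for each $\delta\in(0,1)$. For $\gamma\ge1$, it is *$\gamma$-competitive* if on every positive Gaussian instance
$$\limsup_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}\le\gamma H,\qquad H:=\frac2{\Delta_{0,1}^2}.$$

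**Objective.** The agent wants to be competitive while making few pulls of each unqualified arm and keeping the *search cost* $\tau^{\rm s}$ small. We define $\tau^{\rm s}$ as the sum of the $K-1$ smallest of $N_1,\dots,N_K$. When $\tau$ is finite, $\tau^{\rm s}=\tau-\max_aN_a$.

## 3 Literature Review

Li and Cheung (2025) use the quantities
$$H_1^{\rm neg}=\sum_{a=1}^K\frac2{\Delta_{0,a}^2},\qquad H_1^{\rm pos}=\sum_{a=1}^K\frac2{\max\{\Delta_{0,a}^2,\Delta_{1,a}^2\}}.$$
For a positive instance we add
$$D_a=\max\{\Delta_{0,1},\Delta_{1,a}\},\qquad \ell_a=1+\log\frac{D_a^2}{\Delta_{0,1}^2},\qquad H^{\rm s}=\sum_{a=2}^K\frac{\ell_a}{D_a^2}.$$
Note that $2\sum_aD_a^{-2}\le H_1^{\rm pos}\le8\sum_aD_a^{-2}$. The probability vector $p_a\propto D_a^{-2}$ has entropy at most $\log K$, and $\ell_a\le1+\log(1/p_a)$. On bounded instances we also have $D_a\le1$, so
$$H^{\rm s}\le\tfrac12H_1^{\rm pos}\big(1+\log\min\{K,\Delta_{0,1}^{-2}\}\big).\tag{1}$$

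**Table 1.** Results on bounded positive instances. Arm $a$ is unqualified.

| Quantity | Li and Cheung (2025) | This work |
|---|---|---|
| $\mathbb E\tau$ | $O\big(H\log\frac1\delta+H_1^{\rm pos}\log\frac K{\Delta_{0,1}^2}\big)$ | $O\big(H\log\frac K{\delta\Delta_{0,1}}+H^{\rm s}\big)$ |
| $\sup_\delta\mathbb E\tau^{\rm s}$, competitive algorithms | no bound | $\Theta(H^{\rm s})$ |
| $\sup_\delta\mathbb EN_a$ | no upper bound | integral test |
| $\Delta_{1,a}^2\mathbb EN_a/\log\Delta_{0,1}^{-2}$ as $\Delta_{0,1}\to0$ | at least $1/12288$, for $\delta<e^{-8}$ | best constant $2(1-2\delta)$, for $\delta<1/2$ |

Degenne and Koolen (2019) showed that $H$ is the optimal coefficient of $\log(1/\delta)$. Kano et al. (2019), Katz-Samuels and Jamieson (2020), and Jourdan and Réda (2023) gave non-asymptotic bounds. The exploration stage of SEE has a $\delta$-independent bound. Its exploitation stage, however, can spend order $\log(1/\delta)$ pulls on a wrong candidate.

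Li and Cheung (2026) determine $\mathbb E\tau$ up to polylogarithmic factors when several arms are qualified. With many qualified arms and moderate $\delta$, their bound on $\mathbb E\tau$ can be smaller than ours. It leaves open the logarithmic factors studied here. The recent gap-entropy results (Aronow et al., 2026; Yao et al., 2026) concern the total number of pulls in best arm identification, where every arm needs order $\log(1/\delta)$ pulls.

It is known that a value separating good arms from bad ones permits finitely many bad pulls in expectation (Bubeck et al., 2013; Michel et al., 2023; Feng et al., 2024). Feng et al. show that the worst-case satisficing regret is at least of order $K/\Delta_{0,1}$. Our bounds are for each arm of each instance.

Several of our tools are borrowed.

- For arms that look bad, our index is a confidence boundary of the kind used by Lai (1987) and Lattimore (2018), solved for the horizon.
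- For arms that look good, it uses a square-root boundary, whose exit times were studied by Breiman (1967).
- Comparing the running extrema of indices is a standard device for Gittins indices (Weber, 1992).
- The first-order lower bounds use the change of measure of Lai and Robbins (1985), with alternatives like those in Li and Cheung's Theorem 5.7. Garivier et al. (2019) study second-order terms for regret.
- The integral test uses the idea that an unknown real parameter costs half a logarithm (Pollak, 1978; Rissanen, 1984).

## 4 Algorithm

### 4.1 An Informal Algorithm

Each arm receives an index that estimates the time scale on which it could be certified. The arm with the smallest index is pulled. After $n$ pulls, the index depends on how the arm looks.

- If it looks good, with empirical margin $\hat\theta$, the index is about $\hat\theta^{-2}$.
- If it cannot be told apart from the threshold, the index is $n$.
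- If it looks bad, the index is roughly $n$ times the likelihood ratio against the arm.

The index of the best arm has a finite supremum $G_1$. Any arm whose index rises well above $G_1$ is never pulled again. A heavier penalty in the third case dismisses bad arms sooner, but it also inflates $G_1$ when the best arm is unlucky. The integral test describes the heaviest penalty that keeps $\mathbb EG_1=O(\Delta_{0,1}^{-2})$.

### 4.2 Smallest Scale First

A *gauge* is a nondecreasing function $\phi:[1,\infty)\to[1,\infty)$ such that $\phi(1)=1$ and $\phi(u)/u$ is nonincreasing. It is *summable* if
$$\sum_{k\ge1}\frac1{k\phi(k)}<\infty,\qquad\text{equivalently}\qquad\int_1^\infty\frac{du}{u\phi(u)}<\infty.$$
For $p>0$, the function $(1+p^{-1}\log u)^p$ is a gauge, and it is summable exactly when $p>1$. Given a gauge, define
$$g(\ell)=\ell-\tfrac12\log\ell+\log\phi(\ell),\qquad\psi(u)=\frac{e^u}{\sqrt u\,\phi(u)},\qquad
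\Psi(z)=\begin{cases}\psi(z^2/2)&z\le-\sqrt2,\\1&-\sqrt2<z\le11,\\(z-10)^{-2}&z>11.\end{cases}$$
Let $X_{a,s}$ be the $s$-th reward of arm $a$. Put $I_{a,0}=0$ and, for $n\ge1$,
$$z_{a,n}=\frac1{\sqrt n}\sum_{s=1}^n(X_{a,s}-\mu_0),\qquad I_{a,n}=n\Psi(z_{a,n}),\qquad\beta_n=4\log\frac{2K(\log_22n)^2}\delta .$$

> **Algorithm 1: Smallest Scale First (SSF)**
>
> **Input:** $K$, $\mu_0$, $\delta$ and a summable gauge $\phi$.
>
> Draw $U_1,\dots,U_K$ independently and uniformly from $[1,2]$. Set all counts $n_a$ to 0. Repeat:
>
> 1. Pull an arm $a$ that minimizes $U_aI_{a,n_a}$, and increase $n_a$ by one.
> 2. If $z_{a,n_a}\ge\sqrt{\beta_{n_a}}$, return $a$.
> 3. If $z_{a,n_a}\le-\sqrt{\beta_{n_a}}$, mark $a$. If every arm is marked, return $\mathsf{None}$.

Marked arms can still be pulled. The weights $U_a$ serve only to rule out ties.

## 5 Main Results

### 5.1 Performance Guarantee of Algorithm 1

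View each arm as an infinite sequence of rewards, and define
$$G_a=\sup_nI_{a,n},\qquad T_a(y)=\min\{n\ge1:I_{a,n}>y\},$$
with $\min\emptyset=\infty$. The analysis rests on three lemmas about a single arm. In this subsection $\phi$ is summable.

**Lemma 5.1.** If $\theta_a=x>0$, then
$$\mathbb EG_a\le Cx^{-2},\qquad \mathbb E[G_a\log\log(G_a+16)]\le Cx^{-2}\log(e+1/x).$$

**Lemma 5.2.** For every arm and every $y>0$,
$$\mathbb E\big[T_a(y)\mathbf 1\{T_a(y)<\infty\}\big]\le C(1+y).$$
If $\theta_a\le0$, then $T_a(y)<\infty$ almost surely. If $\theta_a>0$, the expectation is also at most $C(1+\theta_a^{-2})$.

**Lemma 5.3.** If $\theta_a=-\Delta$ with $0<\Delta\le1$, then for all $y>0$ and $\ell\ge1$,
$$\mathbb ET_a(y)\le\frac2{\Delta^2}\Big(g(\ell)+8+2\log^+(y\Delta^2e^{-\ell})\Big).$$

**Theorem 5.4.** SSF is $(\Delta,\delta)$-PAC and $C$-competitive.

**Theorem 5.5.** For every $\delta\in(0,1)$, on every bounded positive instance, SSF satisfies
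$$\mathbb EN_a\le\frac2{\Delta_{1,a}^2}\big(g(\ell_a)+C\big)\quad\text{for every unqualified arm }a,\tag{2}$$
$$\mathbb E\tau^{\rm s}\le CH^{\rm s},\qquad\mathbb E\tau\le C\Big(H\log\frac K{\delta\Delta_{0,1}}+H^{\rm s}\Big).\tag{3}$$
On every bounded negative instance, $\mathbb E\tau\le CH_1^{\rm neg}\log(H_1^{\rm neg}/\delta)$.

By (1), the bounds on $\mathbb E\tau$ are of no larger order than those for SEE.

*Sketch of proof.* Arm $a\ge2$ is pulled at most $T_a(2G_1)$ times, and $G_1$ is independent of its rewards. Lemmas 5.1 and 5.3 then give (2). Only the arm minimizing $U_aG_a$ could be pulled forever, and Lemma 5.2 bounds the pulls of the remaining arms near or above the threshold. Finally, an arm whose index stays below $2G_1$ keeps an empirical margin of at least $(2G_1)^{-1/2}$, so it is certified quickly. Appendix A gives the full proofs.

### 5.2 Lower Bounds

The first lower bound holds at every instance, with no permutation of the arms.

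**Theorem 5.6.** For every $\gamma$-competitive algorithm and every positive Gaussian instance,
$$\liminf_{\delta\to0}\mathbb E\tau^{\rm s}\ge\frac{H^{\rm s}}{1568\,\gamma}.$$
Moreover, every unqualified arm $a$ satisfies
$$\liminf_{\delta\to0}\mathbb EN_a\ge\frac2{\Delta_{1,a}^2}\big(\ell_a-2\log\ell_a-3-\log(32\gamma)\big).$$

**Example.** Let $\epsilon\le1/2$ and $K=\lceil\epsilon^{-4}\rceil$. Take Gaussian arms with $\theta_1=\epsilon$ and $\theta_a=-1/2$ for $a\ge2$. Then $H_1^{\rm pos}=\Theta(K)$ and $H^{\rm s}=\Theta(K\log K)$. For small $\delta$, every $\gamma$-competitive algorithm therefore makes
$$\Omega\Big(\gamma^{-1}H_1^{\rm pos}\log\frac K{\Delta_{0,1}^2}\Big)$$
pulls of unqualified arms in expectation. This is the order of the whole exploration bound of SEE, logarithm included. It is not negligible next to $\Delta_{0,1}^{-2}$, which is at most $\sqrt K$.

The next theorem shows exactly how far (2) can be improved.

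**Theorem 5.7 (Integral test).** Fix $K\ge2$ and a gauge $\phi$. The following are equivalent.

1. There are an algorithm and a constant $C_0$ such that, for every $\delta$, every bounded positive Gaussian instance and every unqualified arm $a$,
$$\mathbb EN_a\le\frac2{\Delta_{1,a}^2}\Big(\ell_a-\tfrac12\log\ell_a+\log\phi(\ell_a)+C_0\Big).$$
2. $\displaystyle\int_1^\infty\frac{du}{u\phi(u)}<\infty$.

Statement 1 places no requirement on $\mathbb E\tau$.

*Sketch of proof.* Theorem 5.5 gives $2\Rightarrow1$. For the converse, consider the instance with margins $(0,x)$. Statement 1 allows only $O(x^{-2})$ pulls of its first arm. However, its data can imitate an instance in which the first arm has margin $t^{-1/2}$ and the second is worse by $\Delta$. The first arm is then pulled at least $t$ times. Statement 1, applied to the imitated instance, keeps the probability of this from being too small. Adding over all $t$ and all distinguishable $\Delta$ gives at least $cx^{-2}\sum_{2\le k\le1/(4x)}1/(k\phi(k))$ pulls, so the series must converge.

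Finally, we return to a fixed $\delta$.

**Theorem 5.8.** Fix $\delta<1/2$ and $\theta_2,\dots,\theta_K\in(-1,0)$. Let $\nu_\epsilon$ be the Gaussian instance with these margins and $\theta_1=\epsilon$. Suppose a $\delta$-PAC strategy has $\mathbb E\tau<\infty$ on each positive Gaussian instance. Then, for all $a\ge2$,
$$\liminf_{\epsilon\downarrow0}\frac{\mathbb E_{\nu_\epsilon}N_a}{\log(1/\epsilon^2)}\ge\frac{2(1-2\delta)}{\Delta_{0,a}^2}.$$
The constant $2(1-2\delta)$ cannot be increased, even for $(\Delta,\delta)$-PAC strategies.

Thus finite expected stopping times already force the logarithm, without the uniformity in Definition 2.2. Appendix B proves all three theorems.

## 6 Conclusion

For bounds that hold uniformly in $\delta$, the logarithm attached to arm $a$ is $\ell_a$. It does not involve $K$, yet on some instances its total contribution matches Li and Cheung's $\delta$-independent term. For unqualified arms, the integral test determines the attainable bounds through the third-order term. The optimal search cost at moderate $\delta$, and its exact dependence on $\gamma$, are not settled here.

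## Appendix A: Analysis of Algorithm 1

Write $\xi_{a,n}=\sum_{s\le n}(X_{a,s}-\mu_a)$, so that $\sqrt n\,z_{a,n}=\xi_{a,n}+n\theta_a$.

### A.1 Proof of Theorems 5.4 and 5.5

In Steps 1–4 the instance is positive and $\epsilon=\Delta_{0,1}$.

**Step 1: reduction to single arms.** Put $y_a=\min_{b\ne a}U_bG_b/U_a\in(0,\infty]$. This variable is independent of the rewards of arm $a$, and $y_a\le2G_1$ for $a\ge2$. Arm $a$ is pulled only while its index is at most $y_a$. Hence $N_a\le T_a(y_a)$.

We have $T_a(y_a)=\infty$ exactly when $a$ minimizes $U_bG_b$ over $b$. All $G_b$ are positive, $G_1$ is almost surely finite, and the $U_b$ are continuous and independent of the $G_b$. So the minimizer is almost surely unique, and
$$\tau^{\rm s}\le\sum_{a=1}^KW_a,\qquad W_a:=T_a(y_a)\mathbf 1\{T_a(y_a)<\infty\}.$$
Condition on $y_a$ and apply Lemmas 5.2 and 5.1, using the last claim of Lemma 5.2 for $a=1$. This gives
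$$\mathbb EW_a\le C(1+\epsilon^{-2})\quad\text{for all }a.\tag{4}$$

**Step 2: unqualified arms.** Let the instance be bounded and let $a$ be unqualified. Then $D_a=\Delta_{1,a}=\Delta_{0,a}+\epsilon$. By Lemma 5.2, $N_a\le W_a=T_a(y_a)$ almost surely. We show that $\mathbb EW_a$ satisfies the bound in (2).

If $\Delta_{0,a}<\epsilon$, then $D_a<2\epsilon$ and (4) suffices.

Otherwise, apply Lemma 5.3 conditionally on $G_1$, with $y=2G_1$ and $\ell=\ell_a$. We have $\Delta_{0,a}^2e^{-\ell_a}\le\epsilon^2$ and $\mathbb E\log^+(2G_1\epsilon^2)\le2\epsilon^2\mathbb EG_1\le C$. Therefore
$$\mathbb EW_a\le2\Delta_{0,a}^{-2}\big(g(\ell_a)+C\big).$$
Put $r=\epsilon/D_a=e^{(1-\ell_a)/2}\le1/2$. Then $D_a^2/\Delta_{0,a}^2=(1-r)^{-2}\le1+6r$. The product $r\,g(\ell_a)$ is bounded, since $g(\ell)\le2\ell$. This proves (2).

**Step 3: search cost.** On a bounded instance, $\mathbb EW_a\le C\ell_a/D_a^2$ for every $a\ge2$. For unqualified arms this is Step 2. For qualified arms it is (4), because $D_a=\epsilon$.

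It remains to treat arm 1. If $\theta_2\le0$, then $G_b=\infty$ almost surely for all $b\ge2$, so $y_1=\infty$ and $W_1=0$. If $\theta_2>0$, then $H^{\rm s}\ge\epsilon^{-2}$, and (4) gives $\mathbb EW_1\le CH^{\rm s}$. In both cases $\mathbb E\tau^{\rm s}\le CH^{\rm s}$.

**Step 4: the most-pulled arm.** The definition of $\Psi$ gives, for $n>y$,
$$I_{a,n}>y\iff z_{a,n}<10+\sqrt{n/y}.\tag{5}$$
Take $y=2G_1$, and suppose that an arm $a$ has been pulled $n\ge y\beta_n$ times. If $I_{a,n}>y$, it is never pulled again. If $I_{a,n}\le y$, then (5) gives $z_{a,n}\ge\sqrt{\beta_n}$, and SSF stops. By Lemmas C.2(c) and 5.1,
$$\mathbb E\max_aN_a\le1+C\epsilon^{-2}\big(\log(K/\delta)+\log(e+1/\epsilon)\big).\tag{6}$$
Together with Step 3, this proves (3).

Inequalities (4) and (6) hold on all positive instances, bounded or not. They give $C$-competitiveness, and a uniform bound on $\mathbb E\tau$ over positive instances with $\epsilon\ge\Delta$.

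**Step 5: negative instances.** Put $d_a=\min\{1,\Delta_{0,a}\}$ and $\tilde H=\sum_a2d_a^{-2}\ge2K$. On bounded instances $\tilde H=H_1^{\rm neg}$.

Let $R_a$ be the last $n$ with $\xi_{a,n}\ge d_an/2$, or 0 if there is none. Lemma C.1(a) gives $\mathbb ER_a\le8d_a^{-2}$. For $n>R_a$ we have $z_{a,n}\le-d_a\sqrt n/2$. Let $\rho_a$ be the first $n$ with $z_{a,n}\le-\sqrt{\beta_n}$. Lemma C.2(c) with $y=4d_a^{-2}$ gives
$$\mathbb E\rho_a\le Cd_a^{-2}\big(\log(K/\delta)+\log\log(4d_a^{-2}+16)\big).\tag{7}$$
So $\rho=\sum_a\rho_a$ satisfies $\mathbb E\rho\le C\tilde H\log(\tilde H/\delta)$.

Until SSF stops, some arm is unmarked, and the index of that arm is at most $\rho e^{\beta_\rho/2}$. So an arm is pulled only while its index is at most $Y=2\rho e^{\beta_\rho/2}$. By Lemma C.2(a), $I_{a,n}\ge\frac12e^{d_a^2n/16}$ for $n>R_a$. Hence
$$N_a\le1+R_a+16d_a^{-2}\log(2Y).$$
Since $\log(2Y)\le C\log(K\rho/\delta)$, Jensen's inequality gives $\mathbb E\tau\le C\tilde H\log(\tilde H/\delta)$. This bound is uniform over $\Delta_{0,1}\ge\Delta$.

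**Step 6: errors.** By Steps 1, 4 and 5, SSF stops almost surely. A wrong answer requires that an unqualified arm is returned or, on a positive instance, that arm 1 is marked. These are at most $K$ events. By Lemma C.1(c), each has probability less than $\delta/K$. ∎

### A.2 Supplement Lemmas

We drop the arm from the notation.

**Proof of Lemma 5.1.** Let $R$ be the last $n$ with $z_n\le11+x\sqrt n/2$, or 0 if there is none. For $n\ge(44/x)^2$, that inequality implies $-\xi_n\ge xn/4$. By Lemma C.1(a), $\Pr(R\ge r)\le e^{-x^2r/32}$ for $r\ge(44/x)^2$. Hence $\mathbb E(x^2R)^2\le C$. For $n>R$ we have $I_n\le4/x^2$.

Let $V$ be the supremum of $I_n$ over those $n$ with $z_n\le-\sqrt2$, or 0 if there are none. Since $\Psi\le1$ on $(-\sqrt2,\infty)$,
$$G\le\max\{4/x^2,R,V\}.$$
For $y\ge0$ we have $\log\log(y+16)\le C(1+x^2y)\log(e+1/x)$. So $4/x^2$ and $R$ satisfy both claimed bounds, and only $V$ remains.

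For integers $j\ge0$ and $k\ge1$, let $B_{j,k}$ be the event that some $n\in[4^j,4^{j+1})$ has $z_n<0$ and $z_n^2/2\in[k,k+1)$. For such an $n$,
$$I_n\le v_{j,k}:=\frac{4^{j+1}e^{k+1}}{\sqrt k\,\phi(k)},\qquad-\xi_n\ge(\sqrt{2k}+2^jx)\sqrt n .$$
Put $s_{j,k}=2^jx\sqrt k$. By Lemma C.1(b),
$$\Pr(B_{j,k})\le4(\sqrt{2k}+2^jx)\,e^{-k-\sqrt2s_{j,k}-4^jx^2/2}\le C\sqrt k\,e^{-k-s_{j,k}}.$$
Therefore
$$\mathbb EV\le\sum_{j,k}v_{j,k}\Pr(B_{j,k})\le\frac C{x^2}\sum_{k\ge1}\frac1{k\phi(k)}\sum_{j\ge0}s_{j,k}^2e^{-s_{j,k}}.$$
The inner sum is bounded by an absolute constant, because $s_{j,k}$ doubles with $j$. The outer series converges because $\phi$ is summable.

For the second bound, note that $\log(v_{j,k}+16)\le Ck4^j=Cs_{j,k}^2/x^2$. So $\log\log(v_{j,k}+16)\le C(1+s_{j,k})\log(e+1/x)$. The extra factor $1+s_{j,k}$ leaves the inner sum bounded. ∎

**Proof of Lemma 5.2.** Put $T=T(y)$, $d=\theta-y^{-1/2}$ and $n_j=4^j\lceil y\rceil$. By (5), for $n>y$,
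$$I_n>y\iff\xi_n+dn<10\sqrt n .$$
Let $J_0\in\{0,1,\dots,\infty\}$ be the number of $j\ge1$ with $d\sqrt{n_j}\le5$.

For $J\le J_0$, the event $T>n_J$ implies $\sum_{j=1}^J\xi_{n_j}/\sqrt{n_j}\ge5J$. This sum is a linear combination of the independent noises. Its squared coefficients add up to $\sum_{1\le i,j\le J}2^{-|i-j|}\le3J$. Hence
$$\Pr(T>n_J)\le e^{-25J/6}\le e^{-4J}\qquad(J\le J_0).\tag{8}$$
If $\theta\le0$, then $J_0=\infty$, so $T<\infty$ almost surely.

For $J\ge J_0+3$, we have $d\sqrt{n_J}>5\cdot2^{J-J_0-1}\ge20$. A crossing at a time $n>n_J$ then requires $-\xi_n\ge dn/2$. By Lemma C.1(a),
$$\Pr(n_J<T<\infty)\le e^{-d^2n_J/8}\le e^{-4(J-J_0)}.$$
By (8), this probability is also at most $e^{-4J_0}$. So it is at most the geometric mean of the two bounds, which is $e^{-2J}$.

For $J\le J_0+2$, inequality (8) bounds the same probability by $e^{8-4J}$. Since $4e^{-2}<1$,
$$\mathbb E[T\mathbf 1\{T<\infty\}]\le n_0+\sum_{J\ge0}n_{J+1}e^{8-2J}\le C\lceil y\rceil .$$

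Finally, let $\theta>0$. If $y<4/\theta^2$, the last claim follows from the bound just proved. If $y\ge4/\theta^2$, a finite $T$ is at most the variable $R$ from the previous proof, and $\mathbb ER\le C\theta^{-2}$. ∎

**Proof of Lemma 5.3.** Put
$$n_0=\lceil\ell/\Delta^2\rceil,\qquad s=4+2\log^+(y\Delta^2e^{-\ell}),\qquad b=g(\ell)+s.$$
Consider the random walk
$$\Lambda_n=\tfrac12\Delta^2n-\Delta\xi_n=-\Delta\sqrt n\,z_n-\tfrac12\Delta^2n\le\tfrac12z_n^2 .$$
If $n\ge n_0$ and $\Lambda_n\ge b$, then $z_n<0$ and $z_n^2/2\ge b$. Lemma C.2(a,b) then gives
$$I_n\ge\frac\ell{\Delta^2}\cdot\frac{e^{s/2}}2\cdot\frac{e^\ell}{3\ell}\ge\frac{e^2}6y>y.$$
So $T(y)\le\min\{n\ge n_0:\Lambda_n\ge b\}$.

We use the inequality of Lorden (1970), combined with Wald's identity. Let a walk start at 0 and have i.i.d. steps $Y$ with mean $m>0$ and finite variance. Then it first exceeds a level $h\ge0$ after at most $h/m+\mathbb EY^2/m^2$ steps in expectation. Here $m=\Delta^2/2$ and $\mathbb EY^2/m^2\le1+4/\Delta^2$. Starting the walk at time $n_0$ gives
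$$\mathbb ET(y)\le n_0+\frac2{\Delta^2}\mathbb E(b-\Lambda_{n_0})^++\frac5{\Delta^2}.$$
Let $v=\Delta^2n_0\le\ell+1$. The variable $\Lambda_{n_0}$ has mean $v/2$ and variance at most $v$. Also $b-v/2\ge v/4$, because $g(\ell)\ge0.8\ell$. The inequality $(w-h)^+\le w^2/(4h)$ for $h>0$ therefore gives $\mathbb E(\Lambda_{n_0}-b)^+\le1$. It follows that $\mathbb E(b-\Lambda_{n_0})^+\le b-v/2+1$, and so $\mathbb ET(y)\le2(b+4)/\Delta^2$. ∎

## Appendix B: Lower Bounds

### B.1 Change of Measure

Let $\nu,\nu'$ be Gaussian instances whose means differ by $d_a$ on arm $a$. Let $\sigma$ be a stopping time, and let $B$ be an event determined at time $\sigma$. If $\sigma$ is bounded, Lemma 1 of Kaufmann et al. (2016) gives
$$\sum_a\frac{d_a^2}2\,\mathbb E_\nu N_a(\sigma)\ge\mathrm{kl}\big(\Pr\nolimits_\nu(B),\Pr\nolimits_{\nu'}(B)\big)\ge\Pr\nolimits_\nu(B)\log\frac1{\Pr_{\nu'}(B)}-\log2,\tag{9}$$
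where kl is the binary relative entropy.

**Lemma B.1.** If $\sigma<\infty$ and $\sum_ad_a^2N_a(\sigma)\le v$ on $B$, then $\Pr_\nu(B)\le\sqrt{e^v\Pr_{\nu'}(B)}$.

*Proof.* Let $L_t$ be the likelihood ratio of $\nu$ to $\nu'$. Under $\nu'$, the process $L_t^2\exp(-\sum_ad_a^2N_a(t))$ is a nonnegative martingale with mean one. Hence $\mathbb E_{\nu'}[L_\sigma^2\mathbf 1_B]\le e^v$. Apply Cauchy–Schwarz to $\Pr_\nu(B)=\mathbb E_{\nu'}[L_\sigma\mathbf 1_B]$. ∎

**Lemma B.2.** On a positive Gaussian instance, let $Q$ be the total number of pulls of qualified arms by a $\delta$-PAC strategy. Then
$$\Pr(Q\le t)\le\delta+\sqrt{\delta\exp(4\Delta_{0,1}^2t)}.$$

*Proof.* With probability at least $1-\delta$, the strategy stops and outputs an arm. Lowering every qualified mean by $2\Delta_{0,1}$ gives a negative instance, on which this has probability at most $\delta$. Apply Lemma B.1 to the event $\{\tau<\infty,\ \hat a\ne\mathsf{None},\ Q\le t\}$. ∎

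### B.2 Proof of Theorem 5.6

Put $\epsilon=\Delta_{0,1}$ and $t=\lfloor\log(1/\delta)/(8\epsilon^2)\rfloor$. Lemma B.2 gives $\Pr(\tau\le t)\le\delta+\delta^{1/4}\to0$.

For $x>\max\{0,\theta_a\}$, let $\nu^{a,x}$ be the instance with $\theta_a$ replaced by $x$. Its best margin is at least $x$. By competitiveness and Markov's inequality,
$$\limsup_{\delta\to0}\Pr\nolimits_{\nu^{a,x}}(\tau>t)\le16\gamma\epsilon^2/x^2.\tag{10}$$

**Search cost.** For each $a\in[K]$, take $x=27\sqrt\gamma D_a$ and $m_a=\ell_a/(784\gamma D_a^2)$. Since $|\theta_a|\le D_a$, we have $(x-\theta_a)^2m_a\le\ell_a$. The right side of (10) equals $\frac{16}{729}e^{1-\ell_a}$. By Lemma B.1,
$$\limsup_{\delta\to0}\Pr\big(\tau>t,\ N_a(t)\le m_a\big)\le\sqrt{16e/729}<1/4 .$$
So for all small $\delta$, we have $\Pr(N_a>m_a)\ge3/4$ for every $a$.

Since $1+\log u\le u$, we have $m_1\ge m_a$ for all $a$. On the event $\{N_1>m_1\}$, it follows that
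$$\tau^{\rm s}\ge\sum_{a\ge2}m_a\mathbf 1\{N_a>m_a\}.$$
Indeed, if the most-pulled arm is some $b\ge2$, then $N_1$ covers the term for $b$. Each event $\{N_1>m_1,\ N_a>m_a\}$ has probability at least $1/2$. Therefore $\mathbb E\tau^{\rm s}\ge\frac12\sum_{a\ge2}m_a=H^{\rm s}/(1568\gamma)$.

**An unqualified arm.** Take $x=D_a/\ell_a$, so that $x-\theta_a\le D_a(1+1/\ell_a)$. Apply (9) at time $\min\{\tau,t\}$ to the event $\{\tau>t\}$, and use (10). This gives
$$\frac{D_a^2}2\Big(1+\frac1{\ell_a}\Big)^2\liminf_{\delta\to0}\mathbb EN_a\ge r:=\ell_a-1-2\log\ell_a-\log(32\gamma).$$
If $r<0$, there is nothing to prove. Otherwise $0\le r\le\ell_a$, and so $r(1+1/\ell_a)^{-2}\ge r-2$. ∎

### B.3 Proof of Theorem 5.7

Theorem 5.5 gives $2\Rightarrow1$. Assume statement 1, with $C_0\ge0$. In this proof, constants depend only on $C_0$, and the arms are not numbered by their means.

Write $\Pr_{u,v}$ for the Gaussian instance with $\theta_1=u$, $\theta_2=v$ and $\theta_a=-1/2$ for $a\ge3$. It is bounded whenever $|u|,|v|\le1/2$.

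**Step 1: a budget for an arm at the threshold.** The mean $\mathbb E_{u,x}N_1$ is the supremum over $m$ of $\mathbb E_{u,x}N_1(\min\{\tau,m\})$. Each of these is continuous in $u$, so $\mathbb E_{u,x}N_1$ is lower semicontinuous. Letting $u\uparrow0$ in statement 1 gives, for every $\delta$,
$$\mathbb E_{0,x}N_1\le C/x^2\qquad(0<x\le1/2).\tag{11}$$

**Step 2: weights that separate the gaps.** Fix an integer $t>4$ and put $\epsilon=t^{-1/2}$. Let $\mathcal E_t=\{N_1\ge t\}$. On this event, let $\sigma_t$ be the round of the $t$-th pull of arm 1. Let $N=N_2(\sigma_t)$ and $S=\sum_{s\le N}(X_{2,s}-\mu_0)$. Off this event, put $\sigma_t=\infty$.

For $\Delta\in(\epsilon,1/2]$, define
$$\ell=\ell(t,\Delta)=1+\log(t\Delta^2),\qquad Z=\frac{S-N(\epsilon-\Delta)}{\sqrt N},\qquad f_{t,\Delta}=\frac{\Delta\sqrt N}{1+Z^2}+\frac1{\ell^2}.$$
The first term of $f_{t,\Delta}$ is taken to be 0 when $N=0$. As functions of $\Delta$, we have $dZ=\sqrt N\,d\Delta$ and $d\ell=2\,d\Delta/\Delta$. So on every sample path in $\mathcal E_t$,
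$$\int_\epsilon^{1/2}f_{t,\Delta}\,\frac{d\Delta}\Delta\le\pi+\frac12<4.\tag{12}$$

**Step 3: each weight has a large mean.** We claim that for $0<x\le\Delta/\ell$,
$$\liminf_{\delta\to0}\mathbb E_{0,x}[f_{t,\Delta}\mathbf 1_{\mathcal E_t}]\ge c\sqrt\ell\,e^{-g(\ell)}=c\,\frac{\ell e^{-\ell}}{\phi(\ell)}.\tag{13}$$
In this step, $\Pr$ and $\mathbb E$ without subscripts refer to the instance $(\epsilon,\epsilon-\Delta)$. There arm 2 is unqualified, with $\Delta_{1,2}=\Delta$ and $\ell_2=\ell$. Statement 1 and Lemma B.2 give
$$\tfrac12\Delta^2\,\mathbb EN_2\le g(\ell)+C_0,\qquad\Pr(\mathcal E_t)\to1\ \text{ as }\delta\to0.\tag{14}$$

*The likelihood ratio.* Put $\sigma=\min\{\sigma_t,\tau\}$ and $d=x+\Delta-\epsilon\le\Delta(1+1/\ell)$. On $\mathcal E_t$, the log-likelihood ratio of $\Pr$ to $\Pr_{0,x}$ at time $\sigma$ is
$$\Lambda=\tfrac12+\tfrac12d^2N+M,\qquad M=\epsilon\,\xi_{1,N_1(\sigma)}-d\,\xi_{2,N_2(\sigma)},$$
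where the noises are centred under $\Pr$. The variable $M$ is the limit of an $L^2$-bounded martingale. It satisfies $\mathbb EM=0$ and $\mathbb EM^2\le1+d^2\mathbb EN_2$, which is bounded uniformly in $\delta$. Hence
$$|\mathbb E[M\mathbf 1_{\mathcal E_t}]|=|\mathbb E[M\mathbf 1_{\mathcal E_t^c}]|\le\sqrt{\mathbb EM^2\,\Pr(\mathcal E_t^c)}\to0.$$
By (14) and $g(\ell)\le2\ell$,
$$\limsup_{\delta\to0}\mathbb E[\Lambda\mathbf 1_{\mathcal E_t}]\le\tfrac12+(1+1/\ell)^2\big(g(\ell)+C_0\big)\le g(\ell)+C.\tag{15}$$

*The weight.* Let $B=\mathcal E_t\cap\{N\Delta^2<\ell/8\}$. By (11) and Markov's inequality, $\Pr_{0,\Delta}(B)\le C/(t\Delta^2)\le Ce^{-\ell}$. The means under $\Pr$ and $\Pr_{0,\Delta}$ differ by $\epsilon$ on arm 1 and by at most $2\Delta$ on arm 2. Lemma B.1 with $v=1+\ell/2$ therefore gives $\Pr(B)\le Ce^{-\ell/4}$.

Next, $\mathbb E\,\xi_{2,N_2(\sigma)}^2\le\mathbb EN_2$ by Wald's second identity. With (14), this gives
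$$\mathbb E[Z^2\mathbf 1_{\mathcal E_t\setminus B}]\le8\Delta^2\,\mathbb EN_2/\ell\le C.$$
On $\mathcal E_t\setminus B$ we have $\log f_{t,\Delta}\ge\frac12\log(\ell/8)-Z^2$. On $B$ we have $\log f_{t,\Delta}\ge-2\log\ell$. Since $e^{-\ell/4}\log\ell$ is bounded,
$$\liminf_{\delta\to0}\mathbb E[\mathbf 1_{\mathcal E_t}\log f_{t,\Delta}]\ge\tfrac12\log\ell-C.\tag{16}$$

*Combining the two.* A change of measure and Jensen's inequality give
$$\mathbb E_{0,x}[f_{t,\Delta}\mathbf 1_{\mathcal E_t}]=\mathbb E[f_{t,\Delta}e^{-\Lambda}\mathbf 1_{\mathcal E_t}]\ge\Pr(\mathcal E_t)\exp\big(\mathbb E[\log f_{t,\Delta}-\Lambda\mid\mathcal E_t]\big).$$
Now (14), (15) and (16) yield (13).

**Step 4: summation.** We have $\mathbb E_{0,x}N_1\ge\sum_{t>4}\Pr_{0,x}(\mathcal E_t)$. Insert (12) and use (11). Then let $\delta\to0$ along a sequence, and apply Fatou's lemma and (13). The result is
$$\frac C{x^2}\ge\int_0^{1/2}\ \sum_{t:\ 1<\ell(t,\Delta)\le\Delta/x}\frac{\ell e^{-\ell}}{\phi(\ell)}\ \frac{d\Delta}\Delta .$$
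Fix an integer $k\ge2$ and $\Delta\le1/2$. The condition $k-1<\ell\le k$ means $e^{k-2}<t\Delta^2\le e^{k-1}$. At least $e^{k-2}/\Delta^2$ integers $t$ satisfy it. If $\Delta\ge kx$, each of them contributes at least $ke^{-k}/(2\phi(k))$ to the sum. Hence
$$\frac C{x^2}\ge\sum_{2\le k\le1/(4x)}\frac k{\phi(k)}\int_{kx}^{2kx}\frac{d\Delta}{\Delta^3}=\frac3{8x^2}\sum_{2\le k\le1/(4x)}\frac1{k\phi(k)}.$$
Multiply by $x^2$ and let $x\to0$. The gauge is summable. ∎

### B.4 Proof of Theorem 5.8

**Lower bound.** Fix $x>0$ and $\eta\in(0,1-2\delta)$, and put $t=\lfloor\eta^2/\epsilon^2\rfloor$. The event $\{\tau\le t,\ \hat a=\mathsf{None}\}$ has probability at most $\delta$ under $\nu_\epsilon$. The event $\{\tau\le t,\ \hat a\ne\mathsf{None}\}$ has probability at most $\delta$ under $\nu_{-\epsilon}$. Over $t$ rounds, the relative entropy between these two instances is at most $2\eta^2$. By Pinsker's inequality,
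$$\Pr\nolimits_{\nu_\epsilon}(\tau>t)\ge1-2\delta-\eta.$$

Let $\nu'$ have $\theta_1=0$ and $\theta_a=x$, with the other means unchanged. This instance is positive and does not depend on $\epsilon$, so $m=\mathbb E_{\nu'}\tau$ is a finite constant. By (9) and Markov's inequality, for small $\epsilon$,
$$\frac{\eta^2}2+\frac{(x+\Delta_{0,a})^2}2\,\mathbb E_{\nu_\epsilon}N_a\ge(1-2\delta-\eta)\log\frac tm-\log2 .$$
Divide by $\log(1/\epsilon^2)$ and let $\epsilon\to0$. Then let $x,\eta\to0$.

**Tightness.** Fix $\eta\in(0,\delta)$. Before any pull, choose one of three procedures at random.

- With probability $\delta-\eta$, output $\mathsf{None}$.
- With probability $\delta-\eta$, pull the arms in turn, returning and marking arms by the rules of SSF at level $\eta$. As soon as only one arm is unmarked, output that arm.
- Otherwise, run SSF at level $\eta$.

By Step 6 of Appendix A.1, the second procedure errs with probability less than $\eta$ on positive instances. The first never errs on negative instances. So on either kind of instance, the total error probability is less than $\delta$.

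Inequality (7), and its mirror image for an arm above the threshold, bound the expected duration of the second procedure uniformly over $\Delta_{0,1}\ge\Delta$. The mixture is therefore $(\Delta,\delta)$-PAC.

On $\nu_\epsilon$, the second procedure lasts at most $K\sum_{b\ge2}\rho_b$ rounds, and the mean of this does not depend on $\epsilon$. By (2),
$$\limsup_{\epsilon\downarrow0}\frac{\mathbb E_{\nu_\epsilon}N_a}{\log(1/\epsilon^2)}\le\frac{2(1-2\delta+2\eta)}{\Delta_{0,a}^2}.$$
Since $\eta$ is arbitrary, the constant cannot be increased. ∎

## Appendix C: Technical Inequalities

**Lemma C.1.** Let $\xi_n$ be the partial sums of independent centred 1-sub-Gaussian variables. The following bounds hold for $\xi_n$, and likewise for $-\xi_n$.

- (a) For $d,m>0$: $\ \Pr(\exists n\ge m:\xi_n\ge dn)\le e^{-d^2m/2}$.
- (b) For $w\ge1$ and $m>0$: $\ \Pr(\exists n\in[m,4m]:\xi_n\ge w\sqrt n)\le4we^{-w^2/2}$.
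- (c) $\Pr(\exists n\ge1:\xi_n\ge\sqrt{n\beta_n})<\delta/K$.

*Proof.* By Ville's inequality, $\Pr(\exists n:\lambda\xi_n-\lambda^2n/2\ge h)\le e^{-h}$ for all $\lambda$ and $h$. For (a), take $\lambda=d$.

For (b), take $\lambda_i=w/(\sqrt m(1+i/w))$ for $i=0,\dots,\lfloor w\rfloor$. Given $n\in[m,4m]$, the choice $i=\lfloor w(\sqrt{n/m}-1)\rfloor$ gives $|\lambda_i\sqrt n-w|\le1$. If $\xi_n\ge w\sqrt n$, then $\lambda_i\xi_n-\lambda_i^2n/2\ge(w^2-1)/2$. A union bound gives $(w+1)e^{(1-w^2)/2}\le4we^{-w^2/2}$.

For (c), consider the block $2^j\le n<2^{j+1}$, and take $\lambda^2=\beta_{2^j}/2^{j+2}$ and $h=\beta_{2^j}/4$. The block contributes at most $\delta/(2K(j+1)^2)$. These bounds sum to less than $\delta/K$. ∎

**Lemma C.2.** Let $\phi$ be a gauge.

- (a) For $u\ge1$ and $s\ge0$, we have $\psi(u+s)\ge\frac12e^{s/2}\psi(u)$. Consequently $\psi\ge1$, and $\frac12e^{z^2/4}\le\Psi(z)\le e^{z^2/2}$ for $z\le0$.
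- (b) For $\ell\ge1$, we have $\max\{1,0.8\ell\}\le g(\ell)\le2\ell$ and $\psi(g(\ell))\ge e^\ell/(3\ell)$.
- (c) For $y>0$, every positive integer $n\ge Cy\big(\log(K/\delta)+\log\log(y+16)\big)$ satisfies $n\ge y\beta_n$.

*Proof.* (a) Since $\phi(u)/u$ is nonincreasing, $\psi(u+s)/\psi(u)\ge e^s(1+s)^{-3/2}$. The minimum of $e^{s/2}(1+s)^{-3/2}$ is $e/3^{3/2}>1/2$. The consequences follow from $\psi(1)=e$ and $\phi\ge1$.

(b) Since $1\le\phi(\ell)\le\ell$, we have $|g(\ell)-\ell|\le\frac12\log\ell$. This gives the bounds on $g$. They imply $\sqrt{g(\ell)}\,\phi(g(\ell))\le2\sqrt{2\ell}\,\phi(\ell)$. Combine this with $e^{g(\ell)}=e^\ell\phi(\ell)/\sqrt\ell$.

(c) Put $r=n/y$ and $A=\log(2K/\delta)+\log\log(y+16)\ge1$. Since $\log_2(2n)\le C(1+r)\log(y+16)$, we have $\beta_n\le8A+8\log(1+r)+C$. This is at most $r$ once $r/A$ exceeds an absolute constant. ∎
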